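# Variable importance estimation from overfitted models via warm-start and early stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm-start early stopping estimates the importance of a set of features by freezing them in a trained model and taking a few gradient steps. It has been analysed as a cheap approximation to retraining, under conditions that make both fitted models accurate. We ask what it estimates when the full model overfits. For Laplace, Matérn and ReLU tangent kernels on the $p$-dimensional torus, we prove that the reduced model inherits the overfitting and that the two errors cancel. If the full model interpolates noisy labels, the importance estimate is consistent, with correlated features allowed, although neither fitted model is consistent. Retraining the reduced model is then inconsistent, even if done by an oracle. The cancellation is lost at a sharp number of iterations. When the $k$ dropped features are uniform and independent of the rest, we obtain the exact rate $N^{-(p-k)/(2p)}$, up to logarithms. For uniform designs and a smooth dropout error, Wald intervals remain valid for excess risks up to $N^{-k/(p+k)}$, in place of the usual $N^{-1/2}$, and this exponent is sharp.

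## 1 Introduction

A common way to interpret a black-box predictor is to measure how much accuracy is lost without some of its features. The benchmark estimator of this *variable importance* (VI) retrains the model without them. Sun and Raskutti (2024) proposed a faster one. They replace the features by constants in the trained model, which gives the *dropout* model, and continue gradient descent from there for a short time.

Their guarantee shows that the reduced model is accurate and then appeals to the theory of retraining. Their full model, however, is a least-squares minimizer in an overparametrized class. Such a minimizer interpolates the noise, and in fixed dimension it is inconsistent. This raises a question that has no counterpart for retraining: *what happens to the overfitting that the warm start passes to the reduced model?*

We show that it removes the bias of the VI estimate. The bias is a difference of two excess risks. Early gradient steps correct the smooth error caused by dropping features and leave the rough fitted noise in place, so both risks contain the same amount of noise. This is not automatic, because the reduced model sees the full model only on a slice of probability zero, and both fits use the same data.

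### 1.1 Our Contributions

- We expand both excess risks for every ridge penalty in the full model, including zero (Theorem 1).
- For an interpolating full model, we prove that warm-start early stopping is consistent where dropout and retraining are not. We locate the iteration at which consistency is lost (Theorem 2) and give matching bounds on the rate (Theorem 3).
- We find the sharp level of overfitting that the Wald interval tolerates (Theorem 4). The interval is valid on classes where no regression estimator attains the $N^{-1/4}$ rate.

### 1.2 Related work

Williamson et al. (2023) prove asymptotic normality of VI estimates when both regressions have error $o_P(N^{-1/4})$. Gao et al. (2022) and Sun and Raskutti (2024), the closest work, aim at this condition for warm-started fits. The latter treat the Hilbert distance from the start to the target as a constant, which excludes the regime studied here.

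Paillard et al. (2026) stress that the difference of excess risks governs the error of retraining. They also note that excess risks cancel for conditional permutation importance, where one model is evaluated on two inputs with the same law; see also Reyero-Lobo et al. (2025). That method needs a conditional sampler. Purpose-built estimators of quadratic functionals can beat the $N^{-1/4}$ condition (Robins et al., 2008; Newey and Robins, 2018). We do not improve their minimax thresholds. Our point is that the uncorrected warm-start estimator debiases itself.

Inconsistency of kernel interpolation was proved by Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023). Its size is studied by Mallinar et al. (2022) and Barzilai and Shamir (2024). As a tool we need the interpolant's variance to be the same at every point, as for the nearest-neighbour rule (Cover, 1968). We prove this in Lemma 5 and claim no priority for the resulting limit of the prediction risk.

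Several techniques are borrowed. The bump functions come from the first two interpolation papers above. Lemma 5 combines the screening idea of kriging (Stein, 2002), IMS localization (Cycon et al., 1987) and local Poisson approximation (Penrose and Yukich, 2003). The spectral estimates for gradient descent are standard (Yao et al., 2007). Assuming a smooth offset between two tasks is familiar from transfer learning (Du et al., 2017).

## 2 Notation and Preliminaries

We observe $N$ independent copies of $(X,Y)$, where $Y=f_0(X)+w$ and $X\in\mathbb T^p=\mathbb R^p/\mathbb Z^p$. The dropped set $I$ has size $k$, with $1\le k<p$. Put $q=p-k$ and $X=(X_I,Z)$.

Dropping replaces $X_I$ by a fixed $\mu\in\mathbb T^k$. A prime denotes restriction to this slice: $f'=f(\mu,\cdot)$. Let $P$ be the law of $X$, and let $P'$ be the law of $Z$, which we identify with that of $(\mu,Z)$. Define
$$f_{0,-I}(z)=\mathbb E[Y\mid Z=z],\qquad \mathrm{VI}_I=\mathbb E(Y-f_{0,-I}(Z))^2-\mathbb E(Y-f_0(X))^2 .$$
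The population dropout error is $\Delta=f_{0,-I}-f_0'$.

We write $\|\cdot\|_Q$ for the $L^2(Q)$ norm and $\|\cdot\|_2$ for the Lebesgue one. For $y\in\mathbb R^N$, $\|y\|_N^2=N^{-1}\sum_i y_i^2$. Where a vector is expected, a function on $\mathbb T^q$ stands for its values at the $Z_i$. Expectation over the noise alone is $\mathbb E_w$.

The symbol $\lesssim$ hides a constant. The symbols $\lessapprox$, $\tilde O$ and $\tilde O_P$ also hide a fixed power of $\log N$. The kernel and the distribution are fixed as $N\to\infty$.

### 2.1 Reproducing Kernel Hilbert Spaces

Let $\mathbb K(x,y)=\sum_{\xi\in\mathbb Z^p}\kappa_\xi\exp(2\pi\mathrm i\,\xi\cdot(x-y))$, where
$$\kappa_\xi=\kappa_{-\xi}>0,\qquad \kappa_\xi=c_0|\xi|^{-p-\gamma}\bigl(1+O(|\xi|^{-1})\bigr),\qquad 0<\gamma<p/3. \tag{1}$$
Its RKHS $\mathcal H$ is the Sobolev space $H^a(\mathbb T^p)$ with $a=(p+\gamma)/2$. The restriction $\mathbb K'$ to the slice has Fourier coefficients $\kappa'_\zeta=\sum_\eta\kappa_{(\eta,\zeta)}\asymp(1+|\zeta|)^{-q-\gamma}$. We call its RKHS $\mathcal H'$.

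**Example 2.1.** Periodized Matérn kernels have $\kappa_\xi\propto(1+4\pi^2|\xi|^2)^{-a}$. The Laplace kernel is the case $\gamma=1$, and is covered for $p\ge4$.

**Example 2.2.** Give a two-layer ReLU network the unit-norm input $(2p)^{-1/2}(\sqrt p,(\cos2\pi x_j,\sin2\pi x_j)_{j\le p})$. Its infinite-width tangent kernel is proportional to $2(\pi-\theta)\cos\theta+\sin\theta$, where $\theta\le\pi/2$ is the angle between the inputs. The kernel is smooth off the diagonal. Near the diagonal it is a smooth function minus $c|x-y|$, plus a remainder whose $j$-th derivatives are $O(|x-y|^{3-j})$. This gives (1) with $\gamma=1$ for $p\ge4$. Positivity holds because its power series in $\cos\theta$ has nonnegative coefficients, infinitely many of them positive.

## 3 Algorithm: Warm-start from an overfitted model

**Warm-start.** For $0\le\lambda\le N$, the full model is
$$f_N^c=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^N(Y_i-f(X_i))^2+\lambda\|f\|_{\mathcal H}^2 .$$
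For $\lambda=0$ we take the minimum-norm interpolant, which is the limit of gradient descent from zero. The reduced model starts at $\hat f_0=(f_N^c)'$.

**Early stopping.** Fix $0<\epsilon\le1/\mathbb K(0,0)$. On the same data, run
$$\hat f_{j+1}=\hat f_j+\frac\epsilon N\sum_{i=1}^N\bigl(Y_i-\hat f_j(Z_i)\bigr)\mathbb K'(\cdot,Z_i) \tag{2}$$
for a deterministic number $\tau$ of steps.

As in Algorithm 1 of Sun and Raskutti, the models are compared on an independent sample $(\tilde X_i,\tilde Y_i)$ of size $N_2\asymp N$:
$$t_i=(\tilde Y_i-\hat f_\tau(\tilde Z_i))^2-(\tilde Y_i-f_N^c(\tilde X_i))^2,\qquad \widehat{\mathrm{VI}}_I=\frac1{N_2}\sum_i t_i .$$
The Wald interval is $\widehat{\mathrm{VI}}_I\pm z\,\hat s/\sqrt{N_2}$, where $z$ is a normal quantile and $\hat s$ is the sample standard deviation of the $t_i$.

## 4 Theoretical guarantees

We assume (1) and the following throughout.

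**Assumption 4.1.** $X$ has a positive Lipschitz density $\rho$.

**Assumption 4.2.** The noise is independent of $X$, with mean zero, variance $\sigma^2>0$ and a finite fourth moment.

**Assumption 4.3.** $f_0$ is continuous and lies in $H^s(\mathbb T^p)$ for some $s$ with $(p+k)/4<s\le a$.

Three quantities describe the fits:
$$\ell=\max\bigl\{N^{-1/p},(\lambda/N)^{1/(p+\gamma)}\bigr\},\qquad v=\frac1{N\ell^p}\le1,\qquad n_\tau=\tau^{q/(q+\gamma)} .$$
They are the resolution of the full model, its variance level, and the effective dimension of $\tau$ gradient steps. We always take $n_\tau\le N^{1-\delta}$ for some fixed $\delta>0$.

### 4.1 Kernel weights and error decomposition

Write $f_N^c=\sum_iY_iu_i$, where the weight functions $u_i$ depend only on the design. Set
$$e=\sum_iw_iu_i,\qquad b=\sum_if_0(X_i)u_i-f_0,\qquad V=\sum_iu_i^2,\qquad \bar V=\mathbb EV .$$

Let $G_\tau y$ be the result of $\tau$ steps of (2) from zero with labels $y$, and put $y_i^0=f_0(X_i)-f_0(\mu,Z_i)$. Let $L$ be the integral operator of $\mathbb K'$ on $L^2(P')$, and define
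$$\Delta_\tau=\Delta-(\mathrm{Id}-\epsilon L)^\tau\Delta,\qquad B_\tau=\|\Delta_\tau-\Delta\|_{P'} .$$
Since $L$ is injective, $B_\tau\to0$. If $\Delta\in\mathcal H'$, the spectral theorem gives $B_\tau^2\lesssim1/\tau$ and $\|\Delta_\tau-\Delta\|_{\mathcal H'}\le\|\Delta\|_{\mathcal H'}$.

**Lemma 1 (Error decomposition).** *Given the training sample, $\widehat{\mathrm{VI}}_I-\mathrm{VI}_I$ has mean*
$$R_\tau=\|\hat f_\tau-f_{0,-I}\|_{P'}^2-\|f_N^c-f_0\|_P^2 .$$
*Moreover $f_N^c-f_0=e+b$ and $\hat f_\tau-f_{0,-I}=e'+g_\tau+D_\tau$, where*
$$g_\tau=G_\tau(w-e'),\qquad D_\tau=b'+(\Delta_\tau-\Delta)+A_\tau,\qquad A_\tau=G_\tau(y^0-b')-\Delta_\tau .$$

The first claim is Pythagoras' theorem. The second follows from $\hat f_\tau=\hat f_0+G_\tau(Y-\hat f_0)$. Note that $D_\tau$ does not depend on the noise.

### 4.2 General bound

**Theorem 1 (Inherited overfitting).** *We have $v\lesssim\int\bar V\,dP\lessapprox v$, and for $\tau\ge1$,*
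$$\|f_N^c-f_0\|_P^2=\sigma^2\!\int\bar V\,dP+\tilde O_P\bigl(v\ell^{p/2}+\ell^{2s}\bigr),$$
$$\|\hat f_\tau-f_{0,-I}\|_{P'}^2=\sigma^2\!\int\bar V\,dP'+O_P(B_\tau^2)+\tilde O_P\bigl(v\ell^{q/2}+v\ell^qn_\tau+\ell^{2s-k}\bigr).$$
*If $\rho$ does not depend on $x_I$, the two integrals are equal.*

### 4.3 Interpolating full models

At interpolation, the two integrals agree asymptotically for every design density.

**Theorem 2 (Consistency and the critical iteration).** *Let $\lambda=0$, $T_*=N^{(q+\gamma)/p}$ and $\delta>0$. There is $c_*\in(0,\infty)$, depending only on $p$ and $\gamma$, such that $\|f_N^c-f_0\|_P^2\to c_*\sigma^2$ and the following hold. All limits are in probability.*

*(a) If $\tau\to\infty$ and $\tau\le T_*N^{-\delta}$, then*
$$\|\hat f_\tau-f_{0,-I}\|_{P'}^2\to c_*\sigma^2,\qquad \widehat{\mathrm{VI}}_I\to\mathrm{VI}_I .$$

*(b) If $\tau\ge T_*N^{\delta}$ and $n_\tau\le N^{1-\delta}$, then*
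$$\|\hat f_\tau-f_{0,-I}\|_{P'}^2\to0,\qquad \widehat{\mathrm{VI}}_I\to\mathrm{VI}_I-c_*\sigma^2 .$$

*(c) The dropout estimate ($\tau=0$) tends to $\mathrm{VI}_I+\|\Delta\|_{P'}^2$. Retraining with any $L^2$-consistent reduced model gives the limit $\mathrm{VI}_I-c_*\sigma^2$.*

For one dropped feature and the Laplace or tangent kernel, $T_*=N$. A stopping rule that makes the reduced model consistent necessarily makes the VI estimate inconsistent.

**Remark 4.1.** Deliberate overfitting on a fixed schedule does not repair retraining. Take a uniform design, $1\in I$ and $f_0=\beta\cos2\pi x_1$. A linear smoother whose weights depend only on the $Z_i$ has expected excess risk $(\sigma^2+\beta^2/2)a_N$, with $a_N$ free of $\beta$. This tends to $c_*\sigma^2$ for at most one value of $\beta^2$.

**Theorem 3 (Exact rate).** *Let $\lambda=0$, let $\rho$ be free of $x_I$, and let $\Delta\in\mathcal H'$. With $\tau=\lceil N^{q/(2p)}\rceil$,*
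$$\widehat{\mathrm{VI}}_I-\mathrm{VI}_I=\tilde O_P\bigl(N^{-(p-k)/(2p)}\bigr).$$
*For Gaussian noise there is $C$ such that $|\widehat{\mathrm{VI}}_I-\mathrm{VI}_I|\ge N^{-(p-k)/(2p)}/\log^CN$ with probability tending to one.*

For one feature the rate is $N^{-1/2+1/(2p)}$. Its exponent approaches the parametric one as $p$ grows, although both models are inconsistent.

### 4.4 Extension to confidence intervals

**Theorem 4 (Sharp threshold for Wald intervals).** *Let $X$ be uniform, $s>(p+3k)/4$, $\Delta\in H^{(p+k)/2}(\mathbb T^q)$ and $\mathrm{VI}_I>0$. Choose $\lambda$ so that $\ell=N^{-\alpha}$, where $1/(4s-2k)<\alpha\le1/p$, and let $\tau=\lceil N^{(q+\gamma)/(2(p+k))}\rceil$.*

*(a) If $\alpha<1/(p+k)$, then*
$$\sqrt{N_2}\,(\widehat{\mathrm{VI}}_I-\mathrm{VI}_I)\to_d\mathcal N\bigl(0,\operatorname{Var}[(Y-f_{0,-I}(Z))^2-w^2]\bigr),$$
*and the Wald interval has asymptotically nominal coverage.*

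*(b) If $\alpha>1/(p+k)$ and the noise is Gaussian, its coverage tends to zero.*

The threshold corresponds to the variance level $v=N^{-k/(p+k)}$. If $\alpha>1/(2p)$ in part (a), Theorem 1 shows that both excess risks are polynomially larger than $N^{-1/2}$. Replacing $\hat f_\tau$ by the true $f_{0,-I}$ would then drive the coverage to zero.

**Remark 4.2.** Let $I=\{1\}$ and $f_0=\cos2\pi x_1+f_1(z)$, so that $\Delta$ is constant. The minimax squared error for $f_1$ in an $H^s$ ball is at least of order $N^{-2s/(2s+p-1)}$. The $N^{-1/4}$ condition therefore requires $s>(p-1)/2$. Theorem 4 requires only $s>(p+3)/4$, which is weaker for $p\ge6$.

## 5 Proofs

The theorems are derived here from Lemmas 2–5, which are proved in the appendix.

### 5.1 General algorithm

Let $\Gamma_Q=(\langle u_i,u_j\rangle_Q)_{i,j}$. For $\Lambda\ge1$, split $e'=e'_{\le\Lambda}+e'_{>\Lambda}$ at frequency $|\zeta|=\Lambda$.

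**Lemma 2 (Fitted noise).** *Let $(Q,m)$ be $(P,p)$ or $(P',q)$.*

*(a) $\operatorname{Var}\|e\|_Q^2\lessapprox v^2\ell^m$, $\ \|\Gamma_Q\|_F=\tilde O_P(v\ell^{m/2})$, and $\int e^4dQ=\tilde O_P(v^2)$.*

*(b) $\sup_x\bar V(x)\lessapprox v\lesssim\int\bar V\,dP$.*

*(c) $\|e'\|_N^2=\tilde O_P(v)$. For any deterministic $\Lambda\ge1$, with a logarithmic factor free of $\Lambda$,*
$$\mathbb E_w\bigl(\|e'_{>\Lambda}\|_{P'}^2+\|e'_{>\Lambda}\|_N^2\bigr)=\tilde O_P\bigl(v(\ell\Lambda)^{-\gamma}\bigr).$$

**Lemma 3 (Fitted signal).** *We have $\|b\|_P^2=\tilde O_P(\ell^{2s})$ and $\|b'\|_{P'}^2+\|b'\|_N^2=\tilde O_P(\ell^{2s-k})$. Also $\int b^4\,d(P+P')=\tilde O_P(\ell^{s_0})$, where $s_0=\min\{4s-p-k,\,2s-k\}>0$.*

**Lemma 4 (Gradient steps).** *Put $\|f\|_\tau^2=\|f\|_{P'}^2+\|f\|_{\mathcal H'}^2/\tau$. Then $\|f\|_\infty^2\lesssim n_\tau\|f\|_\tau^2$. On a design event of probability tending to one:*

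*(a) $\|G_\tau y\|_\tau\lesssim\|y\|_N$ for all $y$, and $\|f-G_\tau f\|_\tau^2\lesssim\|f\|_{\mathcal H'}^2/\tau$ for all $f\in\mathcal H'$.*

*(b) $\|g_\tau\|_\tau^2+|\langle e',g_\tau\rangle_{P'}|\lesssim w^\top Hw$ for all $w$, where $H\succeq0$ depends only on the design and $\operatorname{tr}H=\tilde O_P(v\ell^qn_\tau)$.*

*(c) $\|G_\tau w\|_\tau^2+\|G_\tau y^0-\Delta_\tau\|_\tau^2=\tilde O_P(n_\tau/N)$.*

#### 5.1.1 Proof of Theorem 1

Since $1/N\le v\ell^q$, Lemmas 3 and 4 give
$$\|A_\tau\|_\tau^2+\|g_\tau\|_\tau^2+|\langle e',g_\tau\rangle_{P'}|=\tilde O_P\bigl(v\ell^qn_\tau+\ell^{2s-k}\bigr). \tag{3}$$
Hence $\|D_\tau\|_{P'}^2$ is at most $2B_\tau^2$ plus a term of the order in (3).

Given the design, $\langle e',D_\tau\rangle_{P'}$ is centred, with variance at most $\sigma^2\|\Gamma_{P'}\|_F\|D_\tau\|_{P'}^2$. It is therefore $O_P(\|\Gamma_{P'}\|_F+\|D_\tau\|_{P'}^2)$. By Lemma 2(a),
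$$\|e'\|_{P'}^2=\sigma^2\!\int\bar V\,dP'+\tilde O_P(v\ell^{q/2}).$$
Expanding $\|e'+g_\tau+D_\tau\|_{P'}^2$ proves the second expansion. Expanding $\|e+b\|_P^2$ in the same way proves the first. The bounds on $\int\bar V\,dP$ are Lemma 2(b).

If $\rho$ is free of $x_I$, translating the design in those coordinates preserves its law and translates the weights. So $\bar V$ is free of $x_I$, and the two integrals coincide. ∎

#### 5.1.2 The evaluation sample

Let $t_i^0$ be $t_i$ computed with the true regression functions, and put
$$\Omega=\int(\hat f_\tau-f_{0,-I})^4dP'+\int(f_N^c-f_0)^4dP .$$
Given the training sample, $\mathbb E(t_i-t_i^0)^2\lesssim\Omega+\sqrt\Omega$. Chebyshev's inequality gives
$$\widehat{\mathrm{VI}}_I-\mathrm{VI}_I=R_\tau+\frac1{N_2}\sum_i(t_i^0-\mathrm{VI}_I)+O_P\Bigl(\sqrt{(\Omega+\sqrt\Omega)/N}\Bigr). \tag{4}$$
Likewise, $\hat s$ differs from the sample standard deviation of the $t_i^0$ by $O_P((\Omega+\sqrt\Omega)^{1/2})$.

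Since $\int f^4dP'\lesssim n_\tau\|f\|_\tau^4$, Lemmas 2 and 3 and (3) give
$$\Omega=O\bigl(\|\Delta_\tau-\Delta\|_\infty^4\bigr)+\tilde O_P\bigl(v^2+\ell^{s_0}+n_\tau(v\ell^qn_\tau+\ell^{2s-k})^2\bigr). \tag{5}$$
We also have $\|\hat f_\tau-\hat f_0\|_\tau\lesssim\|Y-\hat f_0\|_N=\tilde O_P(1)$. Thus $\Omega=\tilde O_P(1+n_\tau)=o_P(N)$ in all cases, and
$$\widehat{\mathrm{VI}}_I-\mathrm{VI}_I=R_\tau+o_P(1). \tag{6}$$

### 5.2 Interpolating full models

**Lemma 5 (Flat variance).** *If $\lambda=0$, then $\sup_x|\bar V(x)-c_*|\to0$ for some $c_*\in(0,\infty)$ depending only on $p$ and $\gamma$.*

#### 5.2.1 Proof of Theorem 2

Here $v=1$ and $\ell=N^{-1/p}$. By Lemma 5, both integrals in Theorem 1 tend to $c_*$.

In (a), $B_\tau\to0$ and $\ell^qn_\tau\le N^{-\delta q/(q+\gamma)}$. Theorem 1 and (6) give the claim.

For (b), write
$$\hat f_\tau-f_{0,-I}=D_\tau+G_\tau w+(e'-G_\tau e').$$
The first two terms tend to zero by Lemmas 3 and 4. Choose $\Lambda$ with $\Lambda^{q+\gamma}=T_*N^{\delta/2}$, so that $\ell\Lambda$ is a positive power of $N$. Lemma 4(a) gives
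$$\|e'-G_\tau e'\|_{P'}^2\lesssim\frac{\Lambda^{q+\gamma}}{\tau}\|e'\|_{P'}^2+\|e'_{>\Lambda}\|_{P'}^2+\|e'_{>\Lambda}\|_N^2 .$$
This tends to zero by Lemma 2. Now apply (6).

For (c), $\hat f_0-f_{0,-I}=e'+b'-\Delta$. The cross term $\langle e',b'-\Delta\rangle_{P'}$ has conditional variance $O_P(\|\Gamma_{P'}\|_F)=o_P(1)$, so $R_0\to\|\Delta\|_{P'}^2$. For a consistent reduced model, Markov's inequality shows that its evaluation loss tends to $\sigma^2+\mathrm{VI}_I$. That of the full model tends to $\sigma^2+c_*\sigma^2$. ∎

#### 5.2.2 Proof of Theorem 3

We first prove a lower bound that also serves for Theorem 4.

**Lemma 6.** *Let the noise be Gaussian and $\rho$ be free of $x_I$. Suppose $\ell\le N^{-\delta}$ and $1\le n_\tau\le\ell^{-q/2}N^{-\delta}$. Then for some $C$, $|R_\tau|\ge v\ell^{q/2}/\log^CN$ with probability tending to one.*

*Proof.* Given the design, $R_\tau$ is a quadratic polynomial in $w$. Its quadratic part has matrix $\Gamma_{P'}-\Gamma_P+M$, where $M$ is symmetric and
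$$w^\top Mw=2\langle e',g_\tau\rangle_{P'}+\|g_\tau\|_{P'}^2 .$$
Apply Lemma 4(b) to an eigenbasis of $M$. This gives $\|M\|_F\lesssim\operatorname{tr}H$. Hence $\|M\|_F$ and $\|\Gamma_P\|_F$ are both smaller than $v\ell^{q/2}$ by a power of $N$.

The variable $\sigma^2\operatorname{tr}\Gamma_{P'}=\mathbb E_w\|e'\|_{P'}^2$ has mean $\gtrsim v$ by Theorem 1, and variance $\tilde O(v^2\ell^q)$ by Lemma 2(a). Take $\Lambda=\ell^{-1}\log^{C_1}N$ with $C_1$ large. By Lemma 2(c), the quadratic form $w\mapsto\|e'_{\le\Lambda}\|_2^2$ then has trace $\gtrsim v$ with probability tending to one. It has rank $O(\Lambda^q)$ and is dominated by a constant multiple of $\Gamma_{P'}$. Therefore $\|\Gamma_{P'}\|_F\gtrsim v\Lambda^{-q/2}$, and
$$\mathbb E_wR_\tau^2\ge2\sigma^4\|\Gamma_{P'}-\Gamma_P+M\|_F^2\gtrsim v^2\Lambda^{-q}.$$

By Carbery and Wright (2001), every nonzero polynomial $R$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|R|\le\eta(\mathbb ER^2)^{1/2})\le C\sqrt\eta$, with $C$ universal. Take $\eta=1/\log N$. ∎

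In Theorem 3 the target rate is $\ell^{q/2}$. We have $B_\tau^2\lesssim\ell^{q/2}$ and $2s-k>q/2$. Also $n_\tau\le\ell^{-q/2}N^{-\delta}$ for some $\delta>0$ and all large $N$.

Theorem 1 gives $R_\tau=\tilde O_P(\ell^{q/2})$, and Lemma 6 gives the matching lower bound. By (5), $\Omega=\tilde O_P(1)$. So the other terms in (4) are $\tilde O_P(N^{-1/2})$, which is polynomially smaller. ∎

### 5.3 Confidence intervals

#### 5.3.1 Proof of Theorem 4

Put $\alpha_*=1/(p+k)$. Then $n_\tau\asymp N^{q\alpha_*/2}$, and
$$v\ell^{q/2}=N^{-1/2+(\alpha-\alpha_*)(p+k)/2},\qquad v\ell^qn_\tau\asymp N^{-1/2+k(\alpha-\alpha_*)} .$$
The term $\ell^{2s-k}$ is polynomially smaller than $N^{-1/2}$.

For a uniform design, $L$ is diagonal in the Fourier basis. We have
$$(1-\epsilon\kappa'_\zeta)^{2\tau}\lesssim(\tau\kappa'_\zeta)^{-(p+k)/(q+\gamma)}\lesssim N^{-1/2}(1+|\zeta|)^{p+k},$$
and the left side decays exponentially in $\tau$ for each fixed $\zeta$. Dominated convergence gives $B_\tau^2=o(N^{-1/2})$. It also gives $\|\Delta_\tau-\Delta\|_\infty\to0$, because the Fourier series of $\Delta$ converges absolutely.

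If $\alpha<\alpha_*$, Theorem 1 gives $R_\tau=o_P(N^{-1/2})$ and (5) gives $\Omega=o_P(1)$. Since $\operatorname{Var}t_1^0\ge4\sigma^2\mathrm{VI}_I>0$, part (a) follows from (4), the central limit theorem and Slutsky's lemma.

If $\alpha>\alpha_*$, Lemma 6 applies, so $|R_\tau|$ exceeds $N^{-1/2}$ by a power of $N$. By (5), $\Omega=\tilde O_P(1)$. The width of the interval and the other terms in (4) are thus $\tilde O_P(N^{-1/2})$. This proves (b). ∎

## 6 Conclusion and Discussion

Warm-start early stopping can be valid where the retraining estimator it was meant to approximate is not. The warm start copies the fitted noise into the reduced model, and early stopping keeps it there. For an interpolating full model, tuning the reduced model for prediction is therefore the wrong objective.

The results are asymptotic in fixed dimension and concern kernel dynamics with a deterministic stopping time. They use homoskedastic noise and a design that is positive on the slice. For general correlated features we prove consistency only; the sharp rate and the interval need the stated uniformity. We have not treated finite-width networks or boosted trees, and we report no experiments.

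## Appendix A. The full model

### A.1 Notation and preliminaries

**Norms.** Cut $\mathbb T^p$ into half-open cubes $J$ of side $1/\lceil1/\ell\rceil$, and put
$$\|f\|_W^2=\sum_J\sup_J|f|^2,\qquad \|f\|_*^2=\|f\|_W^2+\ell^\gamma\|f\|_{\mathcal H}^2 .$$
For a linear functional $\varphi$ on $\mathcal H$, let $|\varphi|_*$ be the norm dual to $\|\cdot\|_*$.

Every probability measure $Q$ satisfies $\|f\|_Q^2\le\max_JQ(J)\,\|f\|_W^2$. The maximum is $O(\ell^p)$ for $P$ and $O(\ell^q)$ for $P'$.

Apply the rescaled Sobolev embedding on each cube and sum. The squared top-order seminorm is superadditive over cubes, so
$$\|f\|_\infty^2\le\|f\|_W^2\lesssim\ell^{-p}\|f\|_2^2+\ell^\gamma\|f\|_{\mathcal H}^2 . \tag{7}$$
This holds at any scale in $(0,1]$. It also holds for $\mathcal H'$, with $q$ in place of $p$.

**Sampling.** We use Lemma 1 of Oliveira (2010). If $n$ i.i.d. vectors have squared norm at most $K$ and second-moment operator of norm at most one, then their empirical second moment is within $1/2$ of its mean in operator norm, except with probability $(2n)^2\exp(-cn/K)$. The bound is dimension-free, so it extends to Hilbert spaces by projection.

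Apply it to the evaluation functionals for the norm on the right of (8), where $K\lesssim h^{-p}$ by (7). Except with probability $(2n)^2\exp(-cnh^p)$,
$$\frac1n\sum_{i\le n}f(X_i)^2+h^{p+\gamma}\|f\|_{\mathcal H}^2\asymp\|f\|_P^2+h^{p+\gamma}\|f\|_{\mathcal H}^2\quad\text{for all }f\in\mathcal H. \tag{8}$$

Fix $h=(\log^2N/N)^{1/p}$. Call a subsample $S$ of size at least $N-2$ *regular* if it satisfies (8) and has at most $v^{-1}\log^2N$ points in each cube. Let $\mathcal E$ be the event that all such subsamples are regular. By Chernoff's bound and a union bound, $\mathbb P(\mathcal E^c)$ decays faster than any power of $N$.

**Adding a point.** Let $\|f\|_{(S)}^2=\|f\|_{\mathcal H}^2+\lambda^{-1}\sum_{x\in S}f(x)^2$. For $\lambda=0$ this means $\|f\|_{\mathcal H}^2$ on the functions vanishing on $S$. Since $\lambda v\le\ell^\gamma$, (7) and (8) give, for regular $S$,
$$\|f\|_*^2\lessapprox v\sum_{x\in S}f(x)^2+\ell^\gamma\|f\|_{\mathcal H}^2\le\ell^\gamma\|f\|_{(S)}^2 . \tag{9}$$

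Let $C_S$ be the reproducing kernel for $\|\cdot\|_{(S)}$, that is, the Gaussian process posterior covariance. Put
$$c_S=\ell^{-\gamma}C_S,\qquad u_{S,y}=\frac{C_S(y,\cdot)}{C_S(y,y)+\lambda}.$$
By the usual rank-one update, adding a point $y$ with label $t$ changes a fit $f$ to $f+(t-f(y))u_{S,y}$, and
$$c_{S\cup\{y\}}(x,\cdot)=c_S(x,\cdot)-c_S(x,y)\,u_{S,y}. \tag{10}$$
In particular, the weight of $X_i\in S$ is $u_i=u_{S\setminus\{X_i\},X_i}$.

**Close pairs.** Put
$$d_S(y)=\max\bigl\{1,(N^{1/p}\operatorname{dist}(y,S))^{-\gamma}\bigr\},\qquad d_i=d_{S\setminus\{X_i\}}(X_i).$$
Then $\mathbb P(d_i>t\mid X_i)\lesssim t^{-p/\gamma}$. As $3\gamma<p$, it follows that $\mathbb E[d_i^3\mid X_i]\lesssim1$.

For every $S$,
$$\|u_{S,y}\|_{(S)}^2\le\frac1{C_S(y,y)+\lambda}\lesssim v\ell^{-\gamma}d_S(y). \tag{11}$$
If $v<1$, this holds because $\lambda=\ell^\gamma/v$. If $v=1$, test $C_S(y,y)=\sup_ff(y)^2/\|f\|_{(S)}^2$ on a smooth bump of radius $r=\frac14\min\{\ell,\operatorname{dist}(y,S)\}$. Its squared norm is $O(r^{-\gamma})$.

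By (11), $\|u_i\|_\infty^2\lesssim Nd_i$ always. Hölder's inequality then shows that $\mathcal E^c$ contributes less than any power of $1/N$ to moments of degree at most four in the weights. We therefore take expectations on $\mathcal E$ below. Before integrating over a design point, we enlarge $\mathcal E$ by dropping the conditions that involve that point.

**Lemma 7.** *Let $S$ be regular, with weights $u_i$.*

*(a) $\int f^2d_S^3\,dy\lessapprox\ell^p\|f\|_W^2$ for every bounded measurable $f$.*

*(b) $\|\sum_i\beta_iu_i\|_*^2\lessapprox v\sum_id_i\beta_i^2$ for all $\beta$. Dually, $\sum_i\varphi(u_i)^2/d_i\lessapprox v|\varphi|_*^2$.*

*(c) $\|c_S(x,\cdot)\|_*\lessapprox1$, $\ \|u_{S,y}\|_*^2\lessapprox vd_S(y)$, and $N\int d_S(y)\varphi(u_{S,y})^2dy\lessapprox v|\varphi|_*^2$.*

*Proof.* (a) Each point of $S$ within $N^{-1/p}$ of $J$ adds $O(1/N)$ to $\int_Jd_S^3$, since $3\gamma<p$. There are $\tilde O(1/v)$ such points, so $\int_Jd_S^3\lessapprox\ell^p$.

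(b) Let $f=\sum_i\beta_iu_i$. The smoother matrix is a contraction, so $\sum_{x\in S}f(x)^2\le|\beta|^2$. By (9), it remains to bound $\|f\|_{\mathcal H}$.

If $v<1$, comparison with the zero function gives $\|f\|_{\mathcal H}^2\le|\beta|^2/\lambda=v\ell^{-\gamma}|\beta|^2$.

If $v=1$, we use that $\|f\|_{\mathcal H}$ is at most the norm of any interpolant of $\beta$. Take disjoint bumps $\phi_i$ at the $X_i$, of radii $r_i=\frac14\ell d_i^{-1/\gamma}$. For integers $j\ge0$,
$$\Bigl\|\sum_i\beta_i\phi_i\Bigr\|_{H^j}^2\lesssim\sum_i\beta_i^2r_i^{p-2j}.$$
Interpolation of the linear map $\beta\mapsto\sum_i\beta_i\phi_i$ extends this to $j=a$. There $r_i^{p-2a}\asymp\ell^{-\gamma}d_i$, as required.

(c) The function $R(y)=\varphi(C_S(y,\cdot))$ represents $\varphi$. So $\|R\|_{(S)}^2=\varphi(R)\le|\varphi|_*\|R\|_*$, and (9) gives $\|R\|_*\lessapprox\ell^\gamma|\varphi|_*$. Taking $\varphi$ to be evaluation at $x$ proves the first bound. The second follows from (9) and (11).

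For the third, (11) gives $|\varphi(u_{S,y})|\lesssim v\ell^{-\gamma}d_S(y)|R(y)|$. Apply (a) and $Nv\ell^p=1$. ∎

Exchangeability and part (c) give, for deterministic $\varphi$ and samples of size $N$ or $N-1$,
$$\mathbb E\sum_id_i\,\varphi(u_i)^2\lessapprox v|\varphi|_*^2 . \tag{12}$$
Cauchy–Schwarz and part (b) give
$$V(x)^2\le\sum_i\frac{u_i(x)^2}{d_i}\sum_id_iu_i(x)^2\lessapprox v\sum_id_iu_i(x)^2 . \tag{13}$$

### A.2 Proof of Lemma 2

**Part (a).** We use $\mathbb E(\sum_i\beta_iw_i)^4\lesssim|\beta|^4$. With (12) and (13), it gives $\mathbb Ee(x)^4\lessapprox v^2$.

The functional $\langle\cdot,f\rangle_Q$ has squared dual norm $O(\ell^m\|f\|_Q^2)$. By symmetry of $\Gamma_Q$ and Lemma 7(b),
$$\|\Gamma_Q\|_F^2\le\sum_{i,j}\frac{d_j}{d_i}\langle u_i,u_j\rangle_Q^2\lessapprox v\ell^m\sum_jd_j\|u_j\|_Q^2 .$$
By (12), the mean of the right side is $\tilde O(v^2\ell^m)$.

For the variance, let $S=\{X_1,\dots,X_{N-1}\}$ and $y=X_N$. From here on $u_i$, $d_i$, $V$ and $e_S$ refer to $S$, and $U=1+V$. The Efron–Stein inequality gives $\operatorname{Var}\|e\|_Q^2\le N\,\mathbb E\Xi^2$, where
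$$\Xi=\|e\|_Q^2-\|e_S\|_Q^2=2\varrho\langle e_S,u_{S,y}\rangle_Q+\varrho^2\|u_{S,y}\|_Q^2,\qquad \varrho=w_N-e_S(y).$$
Thus
$$\mathbb E_w\Xi^2\lesssim U(y)\sum_i\langle u_i,u_{S,y}\rangle_Q^2+U(y)^2\|u_{S,y}\|_Q^4 .$$

In the $i$-th summand use $U\le d_i+U^2/d_i$. Bound the first resulting sum by Lemma 7(c) and the second by Lemma 7(b). In the last term use $\|u_{S,y}\|_Q^2\lessapprox v\ell^md_S(y)$. This yields
$$N\!\int\mathbb E_w\Xi^2\,dy\lessapprox v\ell^m\Bigl(\sum_id_i\|u_i\|_Q^2+N\!\int U(y)^2d_S(y)\|u_{S,y}\|_Q^2\,dy\Bigr).$$
The first sum has mean $\tilde O(v)$ by (12). So does the integral with $1$ in place of $U^2$, by Lemma 7(c). It remains to show, for each fixed $x$, that
$$\mathbb E\,N\!\int V(y)^2d_S(y)\,u_{S,y}(x)^2\,dy\lessapprox v . \tag{14}$$

Write $S=S_0\cup\{t\}$, where $t=X_{N-1}$, and abbreviate $d=d_{S_0}$, $c=c_{S_0}$ and $u_t=u_{S_0,t}$. By (13), exchangeability, (11) and (10), the left side of (14) is
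$$\lessapprox N^2v^2\,\mathbb E\iint d(t)\,u_t(y)^2\,d_S(y)^3\bigl[c(x,y)^2+c(x,t)^2u_t(y)^2\bigr]\,dy\,dt .$$

For the second term in brackets, integrate over $y$ first. Lemma 7 gives $\int u_t^4d_S^3\,dy\lessapprox\ell^pv^2d(t)^2$, and then $\int d(t)^3c(x,t)^2dt\lessapprox\ell^p$. The contribution is $\tilde O(N^2v^4\ell^{2p})=\tilde O(v^2)$.

For the first term, use
$$d_S(y)^3\le d(y)^3+(N^{1/p}|y-t|)^{-3\gamma}\,\mathbf 1\{|y-t|\le N^{-1/p}\}.$$
With $d(y)^3$, integrate over $t$ by Lemma 7(c) and then over $y$ by Lemma 7(a). The result is $\tilde O(Nv^3\ell^p)=\tilde O(v^2)$.

With the singular part, bound $u_t(y)^2\lessapprox vd(t)$ and
$$|c(x,y)|\le\tilde c(t):=\sup_{|y_1-t|\le\ell}|c(x,y_1)|,\qquad \|\tilde c\|_W\lessapprox1 .$$
The integral over $y$ is $O(1/N)$. Lemma 7(a) then gives $\tilde O(Nv^3\ell^p)=\tilde O(v^2)$ again. This proves (14).

**Part (b).** The upper bound is (12). For the lower bound, $\int\bar V\,dP=N\,\mathbb E\|u\|_P^2$, where $u=u_{S,y}$ and $y=X_N$.

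We have $\|u\|_{\mathcal H}^2\le u(y)^2/C_S(y,y)$. Apply (7) at scale $(c_1C_S(y,y))^{1/\gamma}$ with $c_1$ small. This gives
$$\|u\|_2^2\gtrsim C_S(y,y)^{p/\gamma}u(y)^2 .$$

For small $c_2$, Markov's inequality shows that with probability at least $1/2$ the ball $B(y,c_2\ell)$ contains fewer than $1/v$ points of $S$. When $v=1$ this means none. A bump on that ball then has $\|\cdot\|_{(S)}^2\lesssim\ell^{-\gamma}$. So $C_S(y,y)\gtrsim\ell^\gamma$, and $u(y)\gtrsim v$ because $\lambda\le\ell^\gamma/v$. Hence $\int\bar V\,dP\gtrsim N\ell^pv^2=v$.

**Part (c).** Let $(\varphi_z)$ be functionals with $|\varphi_z|_*\le K$. For fixed $z$, (12) gives $\mathbb E\varphi_z(e)^2\lessapprox vK^2$. The same bound holds for
$$\mathbb E\varphi_{Z_1}(e)^2=\sigma^2\,\mathbb E\varphi_{Z_1}(u_1)^2+\sigma^2(N-1)\,\mathbb E\varphi_{Z_1}(u_N)^2,$$
by the second and third bounds of Lemma 7(c), respectively.

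Apply this first to $\varphi_z(f)=f'(z)$, with $K=1$. Then apply it to $\varphi_z(f)=f'_{>\Lambda}(z)$, with $K^2=\ell^{-\gamma}\sum_{|\zeta|>\Lambda}\kappa'_\zeta\lesssim(\ell\Lambda)^{-\gamma}$. ∎

### A.3 Proof of Lemma 3

Split $f_0=f_{\rm lo}+f_{\rm hi}$ at frequency $1/\ell$. Parseval's identity and Cauchy–Schwarz on the Fourier coefficients give
$$\|f_{\rm lo}\|_{\mathcal H}^2\lesssim\ell^{2s-p-\gamma},\quad \|f_{\rm hi}\|_2^2\lesssim\ell^{2s},\quad \|f'_{\rm hi}\|_2^2\lesssim\ell^{2s-k},\quad \|f_{\rm hi}\|_\infty^2\lessapprox1+\ell^{2s-p}.$$
The third bound uses $2s>k$ and continuity of $f_0$. The fourth uses $f_{\rm hi}=f_0-f_{\rm lo}$.

By the normal equations, the error of the fit to $f_{\rm lo}$ has $\|\cdot\|_{(S)}$ norm at most $\|f_{\rm lo}\|_{\mathcal H}$. By Lemma 7(b), the fit to $f_{\rm hi}$ has squared $W$ norm $\lessapprox v\sum_id_if_{\rm hi}(X_i)^2$. This last quantity has mean $O(\ell^{2s-p})$. With (9), we obtain
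$$\|b+f_{\rm hi}\|_W^2=\tilde O_P(\ell^{2s-p}).$$

By Chernoff's bound, the empirical law of the $(\mu,Z_i)$ has largest cube mass $\tilde O_P(\ell^q)$. The three quadratic bounds follow, using Markov's inequality for $\|f'_{\rm hi}\|_N^2$. Multiplying by $\|b\|_\infty^2=\tilde O_P(1+\ell^{2s-p})$ gives the quartic bound. ∎

## Appendix B. Gradient steps

### B.1 Proof of Lemma 4

Let $\|\cdot\|_{-\tau}$ be the norm dual to $\|\cdot\|_\tau$. For a signed measure $\vartheta$ on $\mathbb T^q$,
$$\|\vartheta\|_{-\tau}^2\asymp\sum_\zeta\min\{1,\tau\kappa'_\zeta\}\,|\hat\vartheta(\zeta)|^2,\qquad \sum_\zeta\min\{1,\tau\kappa'_\zeta\}\lesssim n_\tau . \tag{15}$$
Point masses give the sup-norm bound.

Let $\hat\Sigma$ be the operator on $\mathcal H'$ with quadratic form $\|f\|_N^2$. Apply the $q$-dimensional version of (8) at scale $\tau^{-1/(q+\gamma)}$. With probability tending to one, $\|f\|_\tau\asymp\|(\hat\Sigma+1/\tau)^{1/2}f\|_{\mathcal H'}$ for all $f$. On this event, every polynomial $\Phi$ satisfies
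$$\Bigl\|\Phi(\hat\Sigma)\!\int\mathbb K'(\cdot,z)\,d\vartheta(z)\Bigr\|_\tau\lesssim\sup_{0\le x\le1/\epsilon}(x+1/\tau)|\Phi(x)|\;\|\vartheta\|_{-\tau}. \tag{16}$$

**(a)** Write $yP_N'=N^{-1}\sum_iy_i\delta_{Z_i}$. Taking $\Phi(x)=\epsilon\sum_{j<\tau}(1-\epsilon x)^j$ gives
$$\|G_\tau y\|_\tau\lesssim\|yP'_N\|_{-\tau}\lesssim\|y\|_N .$$
Also $f-G_\tau f=(\mathrm{Id}-\epsilon\hat\Sigma)^\tau f$, and $(x+1/\tau)(1-\epsilon x)^{2\tau}\lesssim1/\tau$.

**(b)** Define $H$ by
$$w^\top Hw=\|e'P'\|_{-\tau}^2+\|e'P'_N\|_{-\tau}^2+\|wP'_N\|_{-\tau}^2 .$$
The stated inequality follows from the previous display and duality. By (15), it suffices to show that every Fourier coefficient of these three measures has second moment $\tilde O(v\ell^q)$.

For the first measure this is (12). For the third, the second moment is $\sigma^2/N$.

For the second measure it equals $\sigma^2N\,\mathbb E|\varphi(u_N)|^2$, where
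$$\varphi(f)=N^{-1}\sum_if'(Z_i)\exp(-2\pi\mathrm i\,\zeta\cdot Z_i).$$
The term $i=N$ contributes $\tilde O(v/N)$. The other terms form a functional that does not depend on $X_N$. Its squared dual norm is at most the sum of the squared empirical masses of the cubes, which has mean $O(\ell^q+1/N)=O(\ell^q)$. Lemma 7(c) completes the bound.

**(c)** The bound on $G_\tau w$ follows from the third measure in (b). Since $\mathbb E[y_i^0\mid Z_i]=\Delta(Z_i)$, subtracting the empirical and population recursions gives
$$G_\tau y^0-\Delta_\tau=\epsilon\sum_{j<\tau}(\mathrm{Id}-\epsilon\hat\Sigma)^{\tau-1-j}\!\int\mathbb K'(\cdot,z)\,d\vartheta_j(z),$$
where $\vartheta_j$ is $(y^0-\Delta_j)P'_N$ minus its mean. As $\|\Delta_j\|_{P'}\le\|\Delta\|_{P'}$, (15) gives $\mathbb E\|\vartheta_j\|_{-\tau}^2\lesssim n_\tau/N$. By (16), the $j$-th term has norm $\lesssim\|\vartheta_j\|_{-\tau}/(\tau-j)$. Summing over $j$ costs a factor $O(\log N)$. ∎

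## Appendix C. Interpolation

### C.1 Proof of Lemma 5

Rescaling the kernel does not change the interpolant, so take $c_0=1$. Then $\kappa_\xi^{-1}=|\xi|^{2a}+O((1+|\xi|)^{2a-1})$. For functions on $\mathbb R^p$, let $|g|_a^2=\int|\omega|^{2a}|\hat g(\omega)|^2d\omega$.

**Step 1: the norm is locally homogeneous.** We claim that if $g$ is supported in a ball of radius $r\le1/8$, then
$$\|g\|_{\mathcal H}^2=(1+O(r))\,|g|_a^2 . \tag{17}$$
Centre the ball at zero and let $g^\theta(y)=\exp(-2\pi\mathrm i\,\theta\cdot y)g(y)$. Its Fourier coefficients on the torus are $\hat g(\xi+\theta)$. Hence
$$\int_{[0,1]^p}\|g^\theta\|_{\mathcal H}^2\,d\theta=|g|_a^2+O\Bigl(\int(1+|\omega|)^{2a-1}|\hat g|^2\Bigr)=(1+O(r))\,|g|_a^2,$$
by the rescaled Poincaré inequality.

For functions supported in the ball, the two norms are equivalent. After rescaling to the unit ball, the multiplier $\exp(-2\pi\mathrm i\,\theta\cdot y)-1$ and its derivatives are $O(r)$. So $\|g^\theta-g\|_{\mathcal H}\lesssim r|g|_a$, and (17) follows.

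**Step 2: the covariance is local.** Let $S$ be regular, $h\le r\le1/8$ and $\eta=r+h/r$. For $x\notin S$, consider the functions supported in $\bar B(x,r)$ and vanishing on $S$, with norm $|\cdot|_a$. Let $g_x$ represent evaluation at $x$ in this space. Then $g_x(x)=|g_x|_a^2$, and (17) gives
$$g_x(x)\le(1+O(r))\,C_S(x,x).$$

For the reverse bound, let $f=C_S(x,\cdot)$, extended periodically. Let $\psi$ be a fixed smooth bump, rescaled to have support in $B(0,r/2)$ and $\int\psi^2=1$. Integrating over $y$ in the unit cube centred at $x$, Parseval's identity gives
$$\int|\psi(\cdot-y)f|_a^2\,dy=\sum_\xi|\hat f(\xi)|^2\int|\hat\psi(\omega)|^2|\xi+\omega|^{2a}\,d\omega .$$
The inner integral is at most $\kappa_\xi^{-1}+O(r^{-1}(1+|\xi|)^{2a-1}+r^{-2a})$. By (8), $\|f\|_2\lesssim h^a\|f\|_{\mathcal H}$. Hölder's inequality therefore bounds the sum by $(1+O(h/r))\,C_S(x,x)$.

Whenever $\psi(x-y)\ne0$, the function $\psi(\cdot-y)f$ lies in the local space. So
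$$\psi(x-y)^2f(x)^2\le g_x(x)\,|\psi(\cdot-y)f|_a^2 .$$
Integrating over $y$ gives $C_S(x,x)\le(1+O(h/r))\,g_x(x)$. Consequently,
$$g_x(x)=(1+O(\eta))\,C_S(x,x),$$
$$\|C_S(x,\cdot)-g_x\|_{\mathcal H}^2=C_S(x,x)-2g_x(x)+\|g_x\|_{\mathcal H}^2\lessapprox\eta\,\ell^\gamma . \tag{18}$$

**Step 3: the variance is local.** With $S=\{X_1,\dots,X_{N-1}\}$,
$$\bar V(x)=\mathbb E\,N\!\int\rho(y)\,\frac{C_S(x,y)^2}{C_S(y,y)^2}\,dy .$$
If $S$ is regular and $f$ vanishes on $S$, then (11), Lemma 7(a) and (9) give
$$N\!\int\frac{f(y)^2}{C_S(y,y)^2}\,dy\lessapprox\ell^{-\gamma}\|f\|_{\mathcal H}^2 . \tag{19}$$

Let $\theta_0=1/(p(p+3))$ and $N^{\theta_0/2}\le M\le N^{\theta_0}$. Set $r=M(N\rho(x))^{-1/p}$, so that $\eta\lessapprox1/M$.

By (18) and (19), we may successively replace $C_S(x,\cdot)$ by $g_x$, then $C_S(y,y)$ by $g_y(y)$, then $\rho(y)$ by $\rho(x)$. The total error is $\tilde O(M^{-1/2})$. The resulting quantity
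$$\Psi=N\rho(x)\int\frac{g_x(y)^2}{g_y(y)^2}\,dy$$
is $\tilde O(1)$ for regular $S$. Hence $\bar V(x)=\mathbb E\min\{\Psi,M\}+\tilde O(M^{-1/2})$.

**Step 4: rescaling removes the density.** Dilate about $x$ by the factor $(N\rho(x))^{1/p}$. This multiplies $|\cdot|_a$ by a constant, so the ratio $g_x(y)/g_y(y)$ is unchanged, and the Jacobian absorbs $N\rho(x)$. Thus $\Psi$ is a function $\Psi_M$ of the dilated points in $\bar B(0,2M)$, and $\Psi_M$ depends only on $p$, $\gamma$ and $M$.

These points form a binomial process with success probability $O(r^p)$ and intensity $1+O(r)$. Its total variation distance from a unit-rate Poisson process on the ball is $O(M^pr)=O(M^{-2})$. Let $\bar c(M)$ be the Poisson expectation of $\min\{\Psi_M,M\}$. We have shown that
$$\sup_x|\bar V(x)-\bar c(M)|\lessapprox M^{-1/2}\qquad\text{for }N^{\theta_0/2}\le M\le N^{\theta_0}.$$

If $M_1$ is large and $M_1\le M_2\le M_1^{3/2}$, both values are allowed for $N=\lceil M_2^{1/\theta_0}\rceil$. So $|\bar c(M_1)-\bar c(M_2)|\le M_1^{-1/3}$. These increments are summable along $M_1^{(3/2)^j}$, $j\ge0$, so $\bar c(M)$ has a finite limit $c_*$. It depends only on $p$ and $\gamma$, and it is positive by Lemma 2(b). ∎
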